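# ROOT-N CONSISTENCY OF PENALIZED SPLINE SINGLE-INDEX ESTIMATORS WITHOUT COMPACTNESS OR POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yu and Ruppert (2004) proved root-n consistency of the fixed-knot penalized spline estimator for partially linear single-index models with unbounded coefficients. They assumed that the limiting Gram matrix is positive definite in every index direction. We determine which penalties still work without this assumption. We consider splines of degree $p\ge1$ with a nonzero knot, a ridge penalty of order $n^{-a}$ on the knot coefficients, $d\ge3$ index covariates and at least one linear covariate. The design is fixed, has bounded index covariates and identifies the index quadratically. The errors are independent and centered, with a common finite variance. Let $a_1=1+4p/(d-1)$, $a>0$ and $a\ne a_1$. The index estimator is consistent for all such models if and only if $a<a_1$. It is root-n consistent for all of them if and only if $1\le a\le\min(p,a_1)$. We find the exact worst-case rate exponent. For $a>a_1$, singularity in a single false direction can destroy consistency when the errors are not identically distributed.

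*Key words and phrases:* Convex geometry, counterexample, leverage, noncompact parameter space, ridge regression.

## 1. Introduction

Suppose that responses follow the partially linear single-index model

$$y_i=\eta_0(\alpha_0^Tx_i)+\beta_0^Tz_i+\epsilon_i, \tag{1}$$

in which

(i) the predictors $x_i\in\mathbf R^d$ and $z_i\in\mathbf R^{d_z}$ are nonrandom;

(ii) $\alpha_0$ is a unit vector with positive first coordinate, and $\eta_0=\delta_0^TB$ is a spline with known knots;

(iii) the errors are independent, with mean zero and common variance $\sigma^2\in(0,\infty)$.

Classical consistency theorems for nonlinear least squares, such as those of Jennrich (1969) and Wu (1981), use a compact parameter space. So does the analysis of penalized splines for (1) by Yu and Ruppert (2002). Consistency on noncompact spaces was studied by Richardson and Bhattacharyya (1986) and, for separable models with random predictors, by Fasano and Maronna (2012). Wang and Yang (2009) and Kuchibhotla and Patra (2020) obtained root-n spline estimators of the index for nonparametric links and regular random designs.

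Yu and Ruppert (2004) removed the bounds on $\beta$ and $\delta$ for fixed designs. Their Assumption 2′ requires the limiting Gram matrix of $(B(\alpha^Tx_i),z_i)$ to be positive definite for every $\alpha$. Any smoothing parameter $\lambda_n=o(1)$ then gives consistency. Under a further regularity condition, any $\lambda_n=o(n^{-1/2})$ gives root-n consistency. The choice $\lambda_n=0$ is allowed.

Positive definiteness in every direction is a strong requirement, because the knots are chosen before the index is known. It fails as soon as one direction, however far from $\alpha_0$, puts all index values on one side of a knot.

In this paper we show how far the theory extends when this requirement is also removed. We take $d\ge3$, bounded $x_i$, splines of degree $p$ with the usual ridge penalty, and a quadratic identification condition on $\alpha$. A penalty of order $1/n$ then always gives the root-n rate. Provided that some knot is nonzero and $d_z\ge1$, the powers of $n$ that always give this rate run from

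$$n^{-\min\{p,\ 1+4p/(d-1)\}}\quad\text{to}\quad n^{-1}.$$

Outside this range we find the exact worst-case rate exponent. The single order $n^{-1-4p/(d-1)}$ is left undecided.

Han and Wellner (2018) and Kuchibhotla and Patra (2022) showed that, for bounded function classes and errors with about two moments, the rate of least squares is governed by a local envelope of the class. Their general theorems take the size of the envelope as a hypothesis, and their sharpness examples use specially constructed classes. We use the same principle. Our main work is to bound the envelope of spline ridge functions uniformly over all bounded designs. The difficulty is that the unpenalized terms can cancel most of a truncated power. We show that, on a large subset of the design, any such cancellation leaves a one-sided truncated power. This reduces the problem to counting points in convex position.

Section 2 states the results. Section 3 proves the upper bounds, and Section 4 constructs the examples.

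## 2. Model and Main Results

### 2.1. Model and estimators

Throughout, $d\ge3$, $p\ge1$, $K\ge1$, and the knots $\kappa_1<\dots<\kappa_K$ are fixed. Let

$$B(u)=\big(1,u,\dots,u^p,(u-\kappa_1)_+^p,\dots,(u-\kappa_K)_+^p\big)^T.$$

Write $\xi$ for the last $K$ coordinates of $\delta$. The parameter $\theta=(\alpha,\beta,\delta)$ ranges over $\Theta=\mathcal A\times\mathbf R^{d_z}\times\mathbf R^{p+1+K}$, where $\mathcal A$ is the set of unit vectors with nonnegative first coordinate. Let $m(\theta)\in\mathbf R^n$ have coordinates $\delta^TB(\alpha^Tx_i)+\beta^Tz_i$. All norms are unnormalized Euclidean norms.

Criterion (3) of Yu and Ruppert (2004), with $\delta^TD\delta=\|\xi\|^2$ and multiplied by $n$, is

$$L_n(\theta)=\|y-m(\theta)\|^2+n\lambda_n\|\xi\|^2. \tag{2}$$

Its infimum need not be attained. By an *estimator* we mean any measurable $\hat\theta$ with $L_n(\hat\theta)\le\inf_\Theta L_n+1$. Estimators always exist and include the exact minimizers. Each result below holds for every estimator.

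Let $R_n(\alpha)$ be the average of the outer products of the vectors $(B(\alpha^Tx_i)^T,z_i^T)^T$, $i\le n$. Let $\mu_n\ge0$ be the infimum over $\mathcal A$ of its smallest eigenvalue.

### 2.2. Main results

**Assumption 1.** *There are $\rho\ge1$ and $c_0>0$ such that $\|x_i\|\le\rho$ for all $i$ and, for all large $n$,*

$$\|m(\theta)-m(\theta_0)\|^2\ge c_0n\|\alpha-\alpha_0\|^2\quad\text{for all }\theta\in\Theta.$$

This is a quantitative form of the identification part of Assumption 2′. It allows $R_n(\alpha)$ to be singular for every $\alpha$. Define

$$a_1=1+\frac{4p}{d-1},\qquad a_2=1+\frac{4p}{d-2}.$$

Put $r(a)=0$ for $a>a_1$, and

$$r(a)=\frac12\min\left\{a,\ \frac{a_2-a}{a_2-\min(a,p)},\ \frac{a_1-a}{a_1-\min(a,2p)}\right\}\quad\text{for }0<a<a_1. \tag{3}$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\lambda_n\asymp n^{-a}$ with $0<a<a_1$, then $\|\hat\alpha-\alpha_0\|=o_P(n^{-b})$ for every $b<r(a)$.*

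*(b) Let $1\le a\le p$ and $a<a_1$. If $\lambda_n=O(1/n)$ and $\lambda_n+\mu_n\ge cn^{-a}$ for some $c>0$ and all large $n$, then*

$$\|\hat\alpha-\alpha_0\|=O_P(n^{-1/2}),\qquad\|m(\hat\theta)-m(\theta_0)\|=O_P(1).$$

In (b), $\hat\beta$ is also root-n consistent if Assumption 1 holds with $\|\beta-\beta_0\|^2$ added to $\|\alpha-\alpha_0\|^2$.

Call a design *convergent* if $(x_i,z_i)_{i\ge1}$ is one bounded sequence whose empirical distributions converge weakly. For such a design, the cross products in Assumption 2′ converge uniformly in the directions. In particular, $R_n(\alpha)$ has a uniform limit $R(\alpha)$.

**Theorem 2.** *Suppose that some knot is nonzero and $d_z\ge1$.*

*(a) Let $\lambda_n\asymp n^{-a}$ with $a>0$ and $a\ne a_1$, and let $r(a)<b<1/2$. There are $\beta_0$, $\delta_0$, a convergent design satisfying Assumption 1, and i.i.d. symmetric errors of variance $\sigma^2$, such that*

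$$\limsup_nP\big(\|\hat\alpha-\alpha_0\|>n^{-b}\big)=1.$$

*(b) Let $\lambda_n=O(n^{-a})$ with $a>p$, and let the errors be normal. There are $\beta_0$, $\delta_0$, $c>0$ and a convergent design satisfying Assumption 1 such that*

$$\limsup_nP\big(\|\hat\alpha-\alpha_0\|>c\sqrt{(\log n)/n}\big)=1.$$

Thus the exponent (3) cannot be improved whenever it is below $1/2$. The next theorem shows that positive definiteness cannot be dropped from the consistency theorem of Yu and Ruppert (2004) at even one point.

**Theorem 3.** *Suppose that some knot is nonzero and $\lambda_n=O(n^{-a})$ with $a>a_1$; this includes $\lambda_n=0$. Let $\alpha_*\ne\alpha_0$ be a unit vector with positive first coordinate, and let $\eta_0(u)=u$ and $\beta_0=0$. There are a convergent design satisfying Assumption 1, independent symmetric errors of variance $\sigma^2$ (not identically distributed), and $\pi_0>0$, such that $R(\alpha)$ is positive definite for all $\alpha\in\mathcal A\setminus\{\alpha_*\}$, and yet*

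$$\limsup_nP(\hat\alpha\in U)\ge\pi_0\quad\text{for every neighborhood }U\text{ of }\alpha_*.$$

The three theorems give the following characterization.

**Corollary 1.** *Suppose that some knot is nonzero, $d_z\ge1$, and $\lambda_n\asymp n^{-a}$ with $a>0$ and $a\ne a_1$. Consider all models (1) satisfying Assumption 1. Then $\hat\alpha$ is consistent in all of them if and only if $a<a_1$. It is root-n consistent in all of them if and only if $1\le a\le\min(p,a_1)$.*

For linear splines, the root-n range in Corollary 1 is the single point $a=1$. For cubic splines with $d=5$ it is $1\le a\le3$. The exponent is then $(5-a)/4$ for $3<a<4$, and consistency can fail for $a>4$. For cubic splines with $d=13$, the rate is root-n for $1\le a<2$, and consistency can fail for every $a>2$.

The failures at small penalties are due to noncompactness. If (2) is minimized over a set that contains $\theta_0$ and on which $\xi$ is bounded, then Assumption 1 gives the root-n rate for every $\lambda_n=O(1/n)$. This is shown at the end of Section 3.

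## 3. Proof of Theorem 1

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $t$, $h$ or $\lambda$.

Let $V\subset\mathbf R^n$ be spanned by $m(\theta_0)$ and the $d_z$ columns of linear covariates. For $0<t\le4$ and $\lambda>0$, let $\mathcal F(t,\lambda)$ consist of the vectors $g$ of the form

$$g_i=v_i+\delta^TB(\alpha^Tx_i),\qquad v\in V,\quad\|\alpha\|=1,\quad\|\alpha-\alpha_0\|\le t,\quad\|g\|^2+n\lambda\|\xi\|^2\le1.$$

Put $s_i=\sup_{g\in\mathcal F(t,\lambda)}g_i^2\le1$ and $S(t,\lambda)=\sum_{i\le n}s_i$. The $s_i$ are nonlinear ridge leverages. Their sum is a penalized version of the total sensitivity of Langberg and Schulman (2010).

**Proposition 1.** *Let $\|x_i\|\le\rho$ and $T=t^{2p}/\lambda$. For every $\zeta>0$,*

$$S(t,\lambda)\le C(1+T)^\zeta\big\{1+T^{1/a_2}+(t^{2p}T)^{1/a_1}\big\}, \tag{4}$$

*where $C$ depends only on $\zeta,d,d_z,p,\rho$ and the knots.*

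### (1) Two lemmas.

The first lemma refines the argument of Dudley (1974) and Bronshteyn and Ivanov (1975), who separate points of a convex surface by moving them along outer normals. Our points also lie on a sphere, which supplies a second normal direction.

**Lemma 1.** *Let $0<t\le1$ and $h>0$. Let $\alpha_1,\dots,\alpha_M$ be unit vectors within distance $t$ of a unit vector $\bar\alpha$. Suppose that $\|x_j\|\le\rho$ and $x_j^T(\alpha_j-\alpha_i)\ge h$ for all $i\ne j$. Then*

$$M\le C\big\{1+(t/h)^{(d-2)/2}+(t^2/h)^{(d-1)/2}\big\}.$$

**Proof.** We may take $M\ge2$ and, after rescaling $x_j$ and $h$, $\rho=1$. Let $v_j=x_j-(x_j^T\alpha_j)\alpha_j$. Since $x_j^T\alpha_j\le1$ and $0\le\alpha_j^T(\alpha_j-\alpha_i)\le2t^2$,

$$h\le(\alpha_j+v_j)^T(\alpha_j-\alpha_i)\le2t^2+2t\|v_j\|\qquad(i\ne j). \tag{5}$$

For $L>0$, consider the rectangles

$$F_j=\{\alpha_j+u\alpha_j+sv_j:\ L\le s\le2L\le u\le3L\},$$

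with sides $L$ and $L\|v_j\|$. If $\alpha_j+w_j\in F_j$ and $\alpha_i+w_i\in F_i$, then (5) gives

$$\|\alpha_j+w_j-\alpha_i-w_i\|^2\ge4(\alpha_j-\alpha_i)^T(w_j-w_i)\ge8Lh.$$

The $\sqrt{Lh}$-neighborhoods of the rectangles are therefore disjoint.

For the indices with $\|v_j\|\le t$, take $L=1$. If there are any such indices, (5) gives $\sqrt h\le2t$. Their neighborhoods lie within $8t$ of a unit segment on the axis through $\bar\alpha$, and each has volume at least $ch^{(d-1)/2}$. There are thus at most $C(t^2/h)^{(d-1)/2}$ of them.

Next consider the indices with $\tau/2<\|v_j\|\le\tau$, where $\tau\in\{2t,4t,\dots\}$ and $\tau<2$. Take $L=t/\tau\in(t/2,1/2]$. If the class is nonempty, (5) gives $\sqrt{Lh}\le2t$. The neighborhoods lie within $8t$ of a segment of length $L$, a region of volume at most $CLt^{d-1}$. Each has volume at least $cLt(Lh)^{(d-2)/2}$. The class therefore has at most $C(t\tau/h)^{(d-2)/2}$ members. Since $d\ge3$, these bounds sum to at most $C(t/h)^{(d-2)/2}$. ∎

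The second lemma controls cancellation by the unpenalized terms.

**Lemma 2.** *Given $q\ge1$ and $\zeta>0$, there is $\nu\in(0,1/4)$ with the following property. Let $W$ be a linear space of functions on a nonempty finite set $A$, with $1\le\dim W\le q$, and let $H\ge1$. Then there is $A_1\subset A$ with $|A_1|\ge(\nu/H)^\zeta|A|$ such that, for $w\in W$,*

$$\max_A|w|\le H\ \text{ and }\ \big|\{i\in A_1:|w(i)|\le\nu\}\big|\ge\frac{|A_1|}3\quad\Longrightarrow\quad\max_{A_1}|w|\le\frac14.$$

**Proof.** Choose $\nu$ with $(4q\nu)^{-\zeta/q}\ge3$. This inequality persists when $q$ decreases, so assume $\dim W=q$ and fix coordinates on $W$. For $A'\subset A$, let $\Delta(A')>0$ be the largest absolute determinant of $q$ members of the compact set

$$\{w\in W:\ \max_A|w|\le H,\ \max_{A'}|w|\le\nu\}.$$

Scaling by $\nu/H$ shows that $\Delta(A')\le(H/\nu)^q\Delta(A)$. Let $A_1$ maximize $|A'|\Delta(A')^{\zeta/q}$. Comparison with $A$ gives the stated bound on $|A_1|$.

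Suppose that $w$ violates the implication, and let $A'=\{i\in A_1:|w(i)|\le\nu\}$. Expand $w=\sum_kc_kw_k$ in a basis attaining $\Delta(A_1)$. Since $\max_{A_1}|w|>1/4$, some $|c_k|$ exceeds $1/(4q\nu)$. Replacing that $w_k$ by $w$ gives $\Delta(A')>\Delta(A_1)/(4q\nu)$. As $|A'|\ge|A_1|/3$, this contradicts the choice of $A_1$. ∎

### (2) Proof of Proposition 1.

*(i) Reduction to one knot.* Fix $t_0\le1$ with $4\rho t_0$ less than every knot spacing. The argument applies to any unit vector in place of $\alpha_0$, and the right side of (4) increases with $t$. By covering the sphere with finitely many caps, we may therefore assume $t\le t_0$.

Let $W$ be the sum of $V$ and the polynomials in $x$ of degree at most $p$, viewed as functions of $i$. Its dimension is at most $q=d_z+1+\binom{d+p}{p}$. Let $I_k=\{i:|\alpha_0^Tx_i-\kappa_k|\le\rho t\}$.

Split the indices outside $\bigcup_kI_k$ into $K+1$ groups according to the knot interval containing $\alpha_0^Tx_i$. On each group, every $g\in\mathcal F(t,\lambda)$ agrees with a member of $W$ and has norm at most one. The group's contribution to $S$ is at most the trace of the projection onto the restriction of $W$, hence at most $q$.

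It remains to treat one set $I=I_k$. On $I$,

$$g_i=w(i)+\xi_k\,\ell(i)_+^p,\qquad\ell(i)=\alpha^Tx_i-\kappa_k, \tag{6}$$

where $w\in W$, $\ell^p\in W$, $|\ell|\le2\rho t$ and $|\xi_k|\le(n\lambda)^{-1/2}$. Hence $|\xi_k\ell^p|\le e_0:=(2\rho t)^p(n\lambda)^{-1/2}$. We call $w$ and $w+\xi_k\ell^p$ the two *pieces* of $g$. At every point of $I$, $g$ equals one of its pieces.

*(ii) Bounding the pieces.* Every $w$ in (6) belongs to the set

$$\Big\{w\in W|_I:\ \sum_{i\in I}(|w(i)|-e_0)_+^2\le1\Big\},$$

which is compact and has nonempty interior. As in Auerbach's lemma, choose in this set a basis $(w_l)$ of largest absolute determinant. By Cramer's rule, every member of the set has coefficients of absolute value at most one in this basis.

Put $u_i=\sum_l(|w_l(i)|-e_0)_+$. Then $\sum_Iu_i^2\le q^2$ and $|w(i)|\le qe_0+u_i$. Indices with $u_i>e_0$ have $s_i\le(q+2)^2u_i^2$, so they contribute at most $(q+2)^2q^2$ to $S$. On the remaining set $I'$, both pieces of every $g$ are bounded by $e_1=(q+2)e_0$. In particular, $s_i\le e_1^2$ on $I'$.

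*(iii) Counting points of large leverage.* For $0<s<e_1^2$, put

$$A(s)=\{i\in I':s_i>s\},\qquad h=(sn\lambda)^{1/(2p)},\qquad H=\frac{e_1}{\sqrt s}=(q+2)\Big(\frac{2\rho t}h\Big)^p>1.$$

Note that $t/h\ge c$. We claim that

$$|A(s)|\le Cs^{-1}H^{2\zeta}\big\{(t/h)^{(d-2)/2}+(t^2/h)^{(d-1)/2}\big\}. \tag{7}$$

Assume that $A=A(s)$ is nonempty, so that $s<1$. For each $i\in A$, choose $g\in\mathcal F(t,\lambda)$ with $g_i^2>s$ and divide it by $\sqrt s$. This gives a function $f_i$ on $A$, with direction $\alpha_i$, knot coefficient $c_i$ and $\ell_i(j)=\alpha_i^Tx_j-\kappa_k$, such that

$$|f_i(i)|>1,\qquad\sum_jf_i(j)^2\le1/s,\qquad|c_i|\le h^{-p}.$$

Both pieces of $f_i$ are bounded by $H$ on $A$.

Take $A_1$ from Lemma 2, applied to $W|_A$. If $|A_1|<3/(\nu^2s)$, then (7) follows. Otherwise, each $f_i$ satisfies $|f_i|\le\nu$ on at least two thirds of $A_1$. One of its pieces is then bounded by $\nu$ on at least one third of $A_1$. By Lemma 2, that piece is bounded by $1/4$ on all of $A_1$.

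The difference between $f_i$ and this piece has absolute value $|c_i|(\chi_i\ell_i)_+^p$ for a sign $\chi_i\in\{-1,1\}$. For $i\in A_1$ it exceeds $3/4$ at $i$, so $c_i\ne0$. With $h_i=|c_i|^{-1/p}\ge h$, we obtain, for $i,j\in A_1$,

$$\chi_i\ell_i(i)>(3/4)^{1/p}h_i,\qquad\chi_i\ell_i(j)\le(1/2)^{1/p}h_i\ \text{ whenever }|f_i(j)|\le1/4. \tag{8}$$

The first inequality and $|\ell_i|\le2\rho t$ give $1\le(h_i/h)^p\le H$. Hence there is $A_2\subset A_1$, with $|A_2|\ge c|A_1|/(1+\log H)$, on which $\chi_i$ has a common value $\chi$ and $\bar h^p\le h_i^p\le(5/4)\bar h^p$ for some $\bar h\ge h$.

Join distinct $i,j\in A_2$ if $|f_i(j)|>1/4$ or $|f_j(i)|>1/4$. This graph has average degree at most $32/s$. By Turán's theorem, it has an independent set of size at least $|A_2|/(1+32/s)\ge s|A_2|/33$. For distinct $i,j$ in that set, (8) gives

$$\chi x_i^T(\alpha_i-\alpha_j)=\chi\ell_i(i)-\chi\ell_j(i)\ge\{(3/4)^{1/p}-(5/8)^{1/p}\}h.$$

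Lemma 1 bounds the size of the independent set. Since $|A|\le CH^\zeta(1+\log H)|A_2|$, (7) follows.

*(iv) Integration.* For any $M\ge1$,

$$\sum_{I'}s_i\le M+\int_{M/n}^\infty|\{i\in I':s_i>s\}|\,ds.$$

The integrand vanishes for $s\ge e_1^2$. With $u=ns$, we have $(t/h)^{2p}=T/u$ and $H^2=CT/u$. By (7), the integral is at most

$$C\int_M^\infty\Big(\frac Tu\Big)^\zeta\Big\{\Big(\frac Tu\Big)^{\frac{d-2}{4p}}+\Big(\frac{t^{2p}T}u\Big)^{\frac{d-1}{4p}}\Big\}\frac{du}u\le CT^\zeta\Big\{\Big(\frac TM\Big)^{\frac{d-2}{4p}}+\Big(\frac{t^{2p}T}M\Big)^{\frac{d-1}{4p}}\Big\}.$$

Take $M=1+T^{1/a_2}+(t^{2p}T)^{1/a_1}$. Each term in the last braces is then at most $M$, which proves (4). ∎

### (3) Proof of the rates.

We use two standard facts.

First, if a bounded set $\mathcal F\subset\mathbf R^n$ has pseudodimension at most $v$, and the $\epsilon_i$ are independent and centered, then

$$E\sup_{g\in\mathcal F}|\epsilon^Tg|^2\le C(v)\sum_iE\epsilon_i^2\,\sup_{g\in\mathcal F}g_i^2.$$

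This is the symmetrization and chaining bound of Pollard (1990, Sections 2–4 and 7).

Second, $k$ polynomials of degree at most $D$ in $N\le k$ real variables have at most $(8eDk/N)^N$ sign patterns. This is Warren's bound in the form given by Goldberg and Jerrum (1995).

Given $k$ coordinates and thresholds, the signs of $g_i$ minus the thresholds are determined by the signs of $k(2K+1)$ polynomials of degree at most $p+1$ in $(\alpha,\delta,v)$. For each coordinate, $K$ of these locate the knot interval and $K+1$ compare the possible pieces with the threshold. The number of patterns is thus polynomial in $k$, and the pseudodimension of $\mathcal F(t,\lambda)$ is bounded by a constant. Therefore

$$EZ(t,\lambda)^2\le C\sigma^2S(t,\lambda),\qquad Z(t,\lambda)=\sup_{g\in\mathcal F(t,\lambda)}|\epsilon^Tg|. \tag{9}$$

Put $\hat g=m(\hat\theta)-m(\theta_0)$. From $L_n(\hat\theta)\le L_n(\theta_0)+1$,

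$$\|\hat g\|^2+n\lambda_n\|\hat\xi\|^2\le2\epsilon^T\hat g+n\lambda_n\|\xi_0\|^2+1. \tag{10}$$

Let $\lambda=n^{-a}$ and $N^2=\|\hat g\|^2+n\lambda\|\hat\xi\|^2$. In both parts of the theorem,

$$N^2\le C\big(|\epsilon^T\hat g|+1+n\lambda_n\big). \tag{11}$$

In part (a) this is immediate from (10). In part (b), $\eta_0$ is Lipschitz on $[-\rho,\rho]$, so Assumption 1 gives $\|m(\hat\alpha,\beta_0,\delta_0)-m(\theta_0)\|\le C\|\hat g\|$. Hence

$$n\mu_n\|\hat\xi-\xi_0\|^2\le\|m(\hat\theta)-m(\hat\alpha,\beta_0,\delta_0)\|^2\le C\|\hat g\|^2.$$

It follows that $\min(n\mu_n,1)\|\hat\xi\|^2\le C(1+\|\hat g\|^2)$. Since $n\lambda\le C\{n\lambda_n+\min(n\mu_n,1)\}$, (10) again gives (11).

If $\|\hat\alpha-\alpha_0\|\le t$ and $N>0$, then $\hat g/N\in\mathcal F(t,\lambda)$. Thus (11) implies

$$N^2\le C\{Z(t,\lambda)^2+1+n\lambda_n\}. \tag{12}$$

If also $\|\hat\alpha-\alpha_0\|>t/2$, then $N^2\ge c_0nt^2/4$. Whenever $n\tau^2/(1+n\lambda_n)$ exceeds a suitable constant, (9), (12) and Markov's inequality therefore give

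$$P(\|\hat\alpha-\alpha_0\|>\tau)\le C\sum_{t\in\{2\tau,4\tau,\dots\},\ t\le4}\frac{S(t,n^{-a})}{nt^2}. \tag{13}$$

For (a), take $\tau=n^{-b}$ with $0<b<r(a)$. Since $b<\min(a,1)/2$, (13) applies. Each of the three terms in braces in (4), divided by $nt^2$, is monotone in $t$. At $t=4$ each is of the order of a negative power of $n$, since $a<a_1<a_2$. At $t=n^{-b}$ the exponents of $n$ are

$$2b-1,\qquad\frac{a-a_2+2b(a_2-p)}{a_2},\qquad\frac{a-a_1+2b(a_1-2p)}{a_1}.$$

All three are negative by (3). The sum in (13) has $O(\log n)$ terms, and $(1+T)^\zeta\le Cn^{a\zeta}$. For small $\zeta$ it tends to zero.

For (b), take $\tau=Ln^{-1/2}$ with $L$ large. Since $a\le p$, we have $T=t^{2(p-a)}(nt^2)^a\le C(nt^2)^a$. Choose $\zeta$ so that $\gamma=1-a(\zeta+1/a_1)>0$. Then $S(t,\lambda)\le C(nt^2)^{1-\gamma}$ for $\tau\le t\le4$, and (13) is at most $CL^{-2\gamma}$. This proves the root-n rate. For each fixed $L$, (9) gives $Z(\tau,\lambda)=O_P(1)$, so (12) yields $\|\hat g\|=O_P(1)$. ∎

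If $\hat\xi$ is constrained to be bounded and $\lambda_n=O(1/n)$, then (10) gives (11) with $a=1$. The proof of (b) then establishes the last claim of Section 2.

## 4. Proof of Theorems 2 and 3

Changing the signs of all $x_i$ and all knots preserves the model, the index and $\|\xi\|$, because $(u-\kappa)_+^p=(u-\kappa)^p-(-1)^p(\kappa-u)_+^p$. We may thus assume that $\kappa:=\kappa_K=\max_k|\kappa_k|>0$.

### (1) Building blocks.

The first lemma supplies design points that enforce Assumption 1.

**Lemma 3.** *Every open ball in $\mathbf R^d$ contains a finite set $G$, on which no nonzero polynomial of degree at most $p$ vanishes identically, such that*

$$\sum_{x\in G}\{\delta^TB(\alpha^Tx)-\alpha_0^Tx\}^2\ge c\|\alpha-\alpha_0\|^2\quad\text{for all }\alpha\in\mathcal A\text{ and all }\delta.$$

**Proof.** Choose $Kd+1$ points in general position in the ball. Surround them by disjoint balls so small that no hyperplane meets more than $d$ of them. In each small ball, take a finite set that determines polynomials of degree at most $p$. Let $G$ be the union.

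For any $\alpha$, one small ball misses all $K$ hyperplanes $\alpha^Tx=\kappa_k$. On that ball, $\delta^TB(\alpha^Tx)-\alpha_0^Tx$ is a polynomial. Its gradient is a multiple of $\alpha$ minus $\alpha_0$, so the gradient has norm at least

$$\{1-(\alpha^T\alpha_0)^2\}^{1/2}=\tfrac12\|\alpha-\alpha_0\|\,\|\alpha+\alpha_0\|.$$

The last factor is at least the first coordinate of $\alpha_0$. Equivalence of norms on the space of polynomials completes the proof. ∎

The second lemma supplies points that the last truncated power can fit one at a time.

**Lemma 4.** *Let $\bar\alpha$ be a unit vector, $t>0$ sufficiently small, and $M\ge2$. There are unit vectors $\alpha_j$ with $\|\alpha_j-\bar\alpha\|\le5t$, and points $\bar x_j$ with $\|\bar x_j\|\le\kappa+1$, $1\le j\le M$, such that*

*(i) $\kappa-Ct\le\alpha^T\bar x_j<\kappa$ for all unit $\alpha$ with $\|\alpha-\bar\alpha\|\le t$;*

*(ii) $\alpha_j^T\bar x_j=\kappa+h$, and $\alpha_j^T\bar x_i\le\kappa$ for $i\ne j$.*

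*One can take either $h=ctM^{-2/(d-2)}$ or $h=ct^2M^{-2/(d-1)}$. In the second case, $\|\bar x_j-\kappa\bar\alpha\|\le Ct$.*

**Proof.** For the first choice, take unit vectors $\omega_j\perp\bar\alpha$ at mutual distances at least $w=cM^{-1/(d-2)}\le1$. Put

$$h=tw^2,\qquad\alpha_j=\sqrt{1-16t^2}\,\bar\alpha+4t\omega_j,\qquad\bar x_j=\frac{\kappa+h-4t}{\sqrt{1-16t^2}}\,\bar\alpha+\omega_j.$$

Then $\alpha_j^T\bar x_i=\kappa+h-2t\|\omega_i-\omega_j\|^2$, which gives (ii). For $\alpha$ as in (i), $\kappa-Ct\le\alpha^T\bar x_j\le\kappa-2t+O(t^2)$.

For the second choice, take unit vectors with $4t\le\|\alpha_j-\bar\alpha\|\le5t$, at mutual distances at least $w=ctM^{-1/(d-1)}\le t$. Put $h=\kappa w^2/2$ and $\bar x_j=(\kappa+h)\alpha_j$. Every unit $\alpha$ with $\|\alpha-\alpha_j\|\ge w$ satisfies $\alpha^T\bar x_j\le\kappa(1+w^2/2)(1-w^2/2)<\kappa$. The assertions follow. ∎

We next compute the gain from fitting such a point. Let $\eta_0(u)=u$ and $\beta_0=0$. Suppose that $\alpha_j\in\mathcal A$, that $x_i=\bar x_j$ for $i$ in a nonempty set $J_j$, and that $\alpha_j^Tx_i\le\kappa$ for all other $i\le n$. Suppose also that

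$$n\lambda_n\le|J_j|h^{2p}\quad\text{for all }j. \tag{14}$$

Put $Y_j=|J_j|^{-1/2}\sum_{J_j}\epsilon_i$. Consider the parameter with index $\alpha_j$, $\beta=0$ and link

$$u+\frac{Y_j}{3|J_j|^{1/2}h^p}(u-\kappa)_+^p.$$

Its penalty is at most $Y_j^2/9$. Its mean vector differs from $m(\theta_0)$ by $f+(Y_j/3)|J_j|^{-1/2}\mathbf 1_{J_j}$, where $f_i=(\alpha_j-\alpha_0)^Tx_i$. Let $\Pi_X$ be the projection onto the $d$ columns of index covariates. At this parameter,

$$L_n-\|\epsilon\|^2\le-\tfrac23Y_j^2-2\epsilon^Tf+2\|f\|^2+\tfrac29Y_j^2+\tfrac19Y_j^2\le-\tfrac13Y_j^2+3\|f\|^2+\|\Pi_X\epsilon\|^2.$$

Since $E\|\Pi_X\epsilon\|^2\le d\sigma^2$,

$$\inf_\Theta L_n\le\|\epsilon\|^2-\tfrac13\max_jY_j^2+3\rho^2n\max_j\|\alpha_j-\alpha_0\|^2+O_P(1). \tag{15}$$

### (2) Proof of Theorem 2 for small penalties.

In part (a), $r(a)<1/2$ means that $a<1$, $p<a<a_1$, or $a>a_1$. We treat the last two cases here, together with part (b).

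*Choice of scales.* In part (a), we may assume that

$$1-2b<\max\Big\{\frac{a-2pb}{a_2},\ \frac{a-4pb}{a_1}\Big\}. \tag{16}$$

For $p<a<a_1$, this follows from $r(a)<b<1/2$. For $a>a_1$, it holds for all small $b>0$, and decreasing $b$ strengthens the conclusion. Choose $\gamma\in(0,1)$ strictly between the two sides of (16), and let $t(n)=n^{-b}$.

In part (b), choose $0<\gamma<\min\{1,(a-p)/a_2\}$, and let $t(n)=c_1\sqrt{(\log n)/n}$.

In either part, let $M(n)=\lceil n^\gamma\rceil$ and use the larger value of $h$ in Lemma 4. Then, for some $\gamma'>0$ and all large $n$,

$$n^ah^{2p}/M\ge cn^a\max\{t^{2p}M^{-a_2},\,t^{4p}M^{-a_1}\}\ge n^{\gamma'}. \tag{17}$$

*The design.* Take $\eta_0(u)=u$, $\beta_0=0$ and $z_i=0$. Take $G$ from Lemma 3 in the ball $\|x\|<\kappa/2$. Let $n_0=0$, and choose $n_1$ large and $n_k\ge\max(2n_{k-1},e^k)$, with $5t(n_{k+1})\le t(n_k)$.

In the block $n_{k-1}<i\le n_k$, call the multiples of $k+1$ *exceptional*. Divide them as evenly as possible among the points of Lemma 4, applied with $\bar\alpha=\alpha_0$, $t=t(n_k)$ and $M=M(n_k)$. Let the remaining indices cycle through $G$.

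The exceptional indices have density zero. The design is therefore convergent, and Lemma 3 gives Assumption 1.

From now on $n=n_k\to\infty$. The groups $J_j$ of block $k$ have total size $n^{1-o(1)}$, and $n^{1-\gamma-o(1)}\le|J_j|\le n^{1-\gamma}$. Hence (17) implies (14). By Lemma 4(i), the exceptional points of earlier blocks have index values below $\kappa$ at every new $\alpha_j$. So (15) applies and gives

$$\inf_\Theta L_n\le\|\epsilon\|^2-\tfrac13\max_jY_j^2+75\rho^2nt^2+O_P(1). \tag{18}$$

If $\|\alpha-\alpha_0\|\le t$, all exceptional points up to time $n$ have index values in the knot interval just below $\kappa$. The vector $m(\theta)-m(\theta_0)$ is then a polynomial in $x$ on the exceptional indices, and a function on $G$ elsewhere. It lies in a nonrandom space of bounded dimension. Hence

$$\inf_{\|\alpha-\alpha_0\|\le t}L_n\ge\|\epsilon\|^2-O_P(1). \tag{19}$$

Since $nt^2\to\infty$, it suffices to show that $\max_jY_j^2\ge300\rho^2nt^2$ with probability tending to one.

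*The errors.* In part (b), the $Y_j$ are independent $N(0,\sigma^2)$ variables. Thus $\max_jY_j^2\ge\sigma^2\gamma\log n$ with probability tending to one, and it is enough to take $c_1$ small.

In part (a), take a symmetric law of variance $\sigma^2$ with $P(|\epsilon_i|>u)\asymp(u\log u)^{-2}$ as $u\to\infty$. Choose $\zeta>0$ with $\gamma-2\zeta>1-2b$. Put $u=n^{1/2-\zeta}$ and $\pi_n=P(|\epsilon_i|>u)=n^{-1+2\zeta-o(1)}$. Then $\max_j|J_j|\pi_n\to0$, so Lévy's inequality gives

$$P\Big(\Big|\sum_{J_j}\epsilon_i\Big|>u\Big)\ge\tfrac12P\Big(\max_{J_j}|\epsilon_i|>u\Big)\ge\tfrac14|J_j|\pi_n.$$

These events are independent, and their probabilities sum to at least $n^{2\zeta-o(1)}$. With probability tending to one, some such event occurs. Then $\max_jY_j^2\ge n^{\gamma-2\zeta}$, which is of larger order than $nt^2=n^{1-2b}$. ∎

### (3) Proof of Theorem 2 for large penalties.

Let $a<1$ and choose $a/2<b'<b$. Any errors satisfying (iii) of Section 1 will do.

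Fix a unit vector $v\perp\alpha_0$. Take $G$ from Lemma 3 in a small ball centered on the axis through $\alpha_0$, chosen so that its index values lie strictly inside the knot interval just below $\kappa$. Enlarge $G$ to make it invariant under reflection in $v^\perp$.

The design consists of consecutive periods. Period $l$ contains the points of $G$, with $z=0$, and the two points

$$x_l^\pm=(\kappa+2)\alpha_0\pm(l^{-b'}\alpha_0+v),\qquad z=(1,0,\dots,0)^T.$$

Let $\eta_0(u)=u+(u-\kappa)_+^p$ and $\beta_0=(-2^p,0,\dots,0)^T$. The design is convergent. The true mean on $G$ is $\alpha_0^Tx$, so Assumption 1 holds.

Let $n$ be the end of a period and put $s=n^{-b'}$. Let $\bar\theta$ have index $\alpha_0$, the identity link and $\beta=0$. Put $f=m(\theta_0)-m(\bar\theta)$ and $w_i=v^Tx_i$. The vector $f$ vanishes on $G$ and equals $(2\pm l^{-b'})^p-2^p$ at $x_l^\pm$. Hence, for some $c_2>0$,

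$$\|f\|^2=O(ns^2),\qquad w^Tf\ge c_2ns. \tag{20}$$

For $\alpha$ in a fixed neighborhood of $\alpha_0$, no design point crosses a knot. All the corresponding mean vectors lie in a nonrandom space of bounded dimension. Its projection $\Pi$ satisfies $P(\|\Pi\epsilon\|\le\log n)\to1$. We show that, for large $n$, this event is incompatible with $\|\hat\alpha-\alpha_0\|\le n^{-b}=o(s)$.

Suppose that both hold, and put $g=m(\hat\theta)-m(\bar\theta)$. Comparison with $\bar\theta$ gives

$$\|g\|^2+n\lambda_n\|\hat\xi\|^2\le2(f+\epsilon)^Tg+1\le C\sqrt n\,s\|g\|+1.$$

So $\|g\|=O(\sqrt n\,s)$ and $\|\hat\xi\|^2=O(s^2/\lambda_n)=o(1)$.

Each point of $G$ is repeated order $n$ times. The fitted link therefore satisfies $\hat\eta(\hat\alpha^Tx)=\hat\alpha^Tx+O(s)$ on $G$. Since $\alpha_0^Tx$ takes at least $p+1$ values on $G$, the polynomial piece of $\hat\eta$ there has coefficients within $O(s)$ of those of the identity. Together with $\hat\xi=o(1)$, this gives $\hat\eta'=1+o(1)$ uniformly on bounded sets, wherever the derivative exists.

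Pair $x_l^+$ with $x_l^-$, and pair each point of $G$ with its mirror image. In a pair $(x,x')$, the values of $z$ agree and those of $w$ are opposite. The values of $g$ differ by

$$\{1+o(1)\}\hat\alpha^T(x-x')-\alpha_0^T(x-x')=o(s)+o(1)\,|\alpha_0^T(x-x')|.$$

The last absolute value is $0$ or $2l^{-b'}$. Summing over the pairs gives $w^Tg=o(ns)$.

Now replace $\hat\alpha$ by $(\hat\alpha+c_3sv)/\|\hat\alpha+c_3sv\|$, keeping $\hat\beta$ and $\hat\delta$. The penalty is unchanged. The mean vector changes by a vector $\Delta$ in the range of $\Pi$, with $\|\Delta-c_3sw\|=o(\sqrt n\,s)$. By (20), $L_n$ changes by

$$\|\Delta\|^2-2\Delta^T(f+\epsilon-g)\le\{\rho^2c_3^2-2c_2c_3+o(1)\}ns^2.$$

For small $c_3>0$ this tends to $-\infty$, contradicting $L_n(\hat\theta)\le\inf L_n+1$. ∎

### (4) Proof of Theorem 3.

Let $\Omega=\{x:\|x\|<2\kappa,\ \alpha_*^Tx<\kappa\}$. We first check that $\sup_\Omega\alpha^Tx>\kappa$ for every unit $\alpha\ne\alpha_*$. If $\alpha^T\alpha_*\le1/2$, then $2\kappa\alpha$ lies in the closure of $\Omega$. Otherwise, write $\alpha=\alpha_*\cos\psi+v\sin\psi$, where $v\perp\alpha_*$ is a unit vector and $0<\psi<\pi/3$. The point $\kappa\alpha_*+\sqrt3\kappa v$ lies in the closure, and its index value is $2\kappa\cos(\pi/3-\psi)>\kappa$.

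For $\alpha\in\mathcal A\setminus\{\alpha_*\}$, this applies to both $\alpha$ and $-\alpha$. The range of $\alpha^Tx$ on $\Omega$ is therefore an open interval containing all the knots. Under the uniform law $Q$ on $\Omega\times[-1,1]^{d_z}$, the Gram matrix at $\alpha$ is thus positive definite.

*The design.* Fix a sequence in $\Omega\times[-1,1]^{d_z}$ whose empirical distributions converge to $Q$. Take $G$ from Lemma 3 in the ball $\|x\|<\kappa/2$. We construct blocks $n_{k-1}<i\le n_k$, with each $n_k$ a multiple of three. In block $k$, three kinds of points alternate:

(i) the next point in a cycle through $G$, with $z=0$;

(ii) the next point of the fixed sequence, with $x$ multiplied by $k/(k+1)$;

(iii) an exceptional point, with $z=0$.

Points of the first two kinds satisfy $\alpha_*^Tx\le\kappa k/(k+1)$. Inductively, the finitely many points of earlier blocks satisfy $\alpha_*^Tx<\kappa$. Before choosing $n_k$, we can therefore choose a small $t_k\le1/k$ with the following property. Every unit $\alpha$ with $\|\alpha-\alpha_*\|\le5t_k$ belongs to $\mathcal A$ and gives all these points index values below $\kappa$.

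For the $M=(n_k-n_{k-1})/3$ exceptional points, use the second construction of Lemma 4 with $\bar\alpha=\alpha_*$ and $t=t_k$. Each point is used once. Lemma 4(i) continues the induction. Since $a>a_1$ and

$$h^{2p}n_k^{a-1}\ge ct_k^{4p}n_k^{a-a_1},$$

we can take $n_k\ge2n_{k-1}$ so large that (14) holds at $n=n_k$.

The design is bounded by $\rho=2\kappa+1$ and satisfies Assumption 1. Its empirical distributions converge to the equal mixture of $Q$, the uniform law on $G\times\{0\}$ and the point mass at $(\kappa\alpha_*,0)$. Hence $R(\alpha)$ is positive definite on $\mathcal A\setminus\{\alpha_*\}$.

*The errors.* Fix $L\ge1$ with $\sigma^2L/18\ge12\rho^2+1$. At the exceptional indices of block $k$, let $\epsilon_i$ equal $\pm\sigma\sqrt{LM}$ with probability $1/(2LM)$ each, and zero otherwise. Let all other errors be $N(0,\sigma^2)$.

With probability at least $\pi_0=1-e^{-1/L}$, some exceptional error in block $k$ is nonzero. As $M\ge n_k/6$, (15) shows that on this event, with $n=n_k$,

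$$\inf_\Theta L_n\le\|\epsilon\|^2-n+O_P(1). \tag{21}$$

Now let $U$ be an open neighborhood of $\alpha_*$. On the compact set $\mathcal A\setminus U$, $R_n(\alpha)$ is uniformly positive definite for large $n$. Moreover, $n^{-1}\sum_i(B(\alpha^Tx_i)^T,z_i^T)\epsilon_i\to0$ in probability, uniformly in $\alpha$. Indeed, Chebyshev's inequality applies on a finite net, and the Lipschitz constant in $\alpha$ is at most $Cn^{-1}\sum_i|\epsilon_i|=O_P(1)$.

It follows that $|\epsilon^Tm(\theta)|\le o_P(\sqrt n)\|m(\theta)\|$, uniformly over all $\theta$ with $\alpha\notin U$. Since $\|m(\theta_0)\|=O(\sqrt n)$ and $\epsilon^Tm(\theta_0)=O_P(\sqrt n)$,

$$\inf_{\alpha\notin U}L_n\ge\|\epsilon\|^2-o_P(n).$$

Comparison with (21) gives $P(\hat\alpha\in U)\ge\pi_0-o(1)$ along $n=n_k$. ∎
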